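# Split Null Point Problems with Vanishing Resolvent Parameters: Variational Compositions and Product Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type algorithm for the split null point problem in Hilbert spaces when the resolvent parameters vanish at the same rate as the anchoring weights. For slowly varying parameters, compatible domains and no fixed point constraint, its convergence is decided exactly by a variational limit of the operators. We prove that, on a separable Hilbert space, the nonempty variational compositions of maximal monotone operators are precisely the nonempty operators representable by a convex function. Consequently, the anchors for which the algorithm converges can form any nonempty closed set. In the positive direction, the algorithm, including its demicontractive step under the usual endpoint and demiclosedness conditions, converges strongly whenever the closure of the extended sum contains a maximal monotone operator. The same hypothesis yields Trotter's product formula. It holds for equilibrium bifunctions, convex functions, coercive monotone operators and closed sectorial forms, in any combination, under their standard continuity assumptions and provided that their domains meet. An example in the plane shows that cyclic monotonicity of a finite order is never sufficient.

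**Mathematics Subject Classification.** 47H05, 47H20, 47J25.

**Keywords.** Split null point problems, variational composition, extended sum, Trotter product formula, demicontractive multivalued mappings.

## 1. Introduction

In what follows, $\mathcal H,\mathcal H_1,\mathcal H_2,\dots$ are nonzero real Hilbert spaces, $I$ is the identity, and $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator. Multivalued operators are identified with their graphs.

Let $B_1$ and $B_2$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$. The *split null point problem* of Byrne, Censor, Gibali and Reich [7] asks for a point $x$ with

$$0\in B_1x\quad\text{and}\quad 0\in B_2Ax. \tag{1.1}$$

Jailoka and Suantai [14] added the constraint $x\in Tx$, for a demicontractive multivalued mapping $T$, and studied the algorithm

$$\begin{cases}y_n=J^{B_1}_{\lambda_n}\big(x_n-\gamma A^*(I-J^{B_2}_{\lambda_n})Ax_n\big),\\ u_n=(1-\delta)y_n+\delta z_n,\qquad z_n\in Ty_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.\end{cases}\tag{1.2}$$

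Here and below, $\alpha_n\in(0,1)$, $\lambda_n>0$ and $0<\gamma<2/\|A\|^2$. Their strong convergence theorem requires a common solution and $\liminf\lambda_n>0$.

We ask what the algorithm computes when these two requirements are dropped. Its first line is a forward–backward step for

$$M_\lambda:=B_1+\gamma A^*(B_2)_\lambda A,\tag{1.3}$$

where $(B_2)_\lambda$ is the Yosida approximation. For $\lambda_n\to0$ one therefore expects the sum $B_1+\gamma A^*B_2A$ to appear. Methods with vanishing steps are classically analysed under the assumption that the sum is maximal monotone; see Passty [20]. The influence of the ratio of the two parameters on viscosity equilibrium and split fixed point iterations was recently studied in [25].

Without a constraint qualification the sum need not be maximal. Three substitutes have been developed.

The first is the *variational sum* of Attouch, Baillon and Théra [1], together with the *variational composition* of Pennanen, Revalski and Théra [21]. Both are lower limits of regularized operators such as (1.3). They are maximal for subdifferentials with compatible domains. For general operators, García and Lassonde [11] proved that they are representable by convex functions.

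The second is the *extended sum* of Revalski and Théra [22]; see also [12]. García [10] showed that it is contained in the variational sum.

The third is the sum defined by Trotter's product formula. This formula is known when the closure of the pointwise sum is maximal [4, 6, 17], for subdifferentials (Kato and Masuda [16]), and for closed sectorial forms (Kato [15], with an argument of Simon). Linear counterexamples exist in infinite dimensions [8, 19].

Our results are as follows.

1. Suppose that $T=I$, that $A(\operatorname{dom}B_1)$ meets $\operatorname{dom}B_2$, and that $\lambda_n=r\alpha_n\to0$ varies slowly. Then (1.2) converges strongly if and only if $u\in\operatorname{ran}(I+r\liminf M_\lambda)$ (Theorem 3.1).
2. On a separable space, every nonempty representable operator is a variational composition, and one extra dimension suffices (Theorem 3.3). This is the converse of the theorem of García and Lassonde. It follows that, even for solvable problems, the set of anchors giving convergence can be any nonempty closed set.
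3. Suppose that the closure of the extended sum contains a maximal monotone operator. If $\lambda_n/\alpha_n\to r\in(0,\infty)$, with $T$, $\delta$ and $\alpha_n$ as in [14], then (1.2) converges strongly to its resolvent at $u$ (Theorem 3.5). The same hypothesis on the extended sum gives the product formula (Theorem 3.6), which contains the three known cases above.

These results are proved in Sect. 3. In Sect. 4 we verify the hypothesis in item 3 for a class of bifunctions covering the split equilibrium and split minimization problems, as well as nonlinear operators that are not gradients. Section 5 gives, for each $N$, an $N$-cyclically monotone operator in the plane for which both the algorithm and the product formula diverge.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection, indicator function and normal cone of a closed convex set $C$ are $P_C$, $i_C$ and $N_C$.

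For standard facts on monotone operators we refer to [2, 4]. By Minty's theorem, a monotone $B$ is maximal if and only if $I+rB$ is onto for some, or every, $r>0$. In that case $\overline{\operatorname{dom}}B$ is convex, $J^B_\lambda=(I+\lambda B)^{-1}$ is firmly nonexpansive, and
$$B_\lambda x:=(x-J_\lambda^Bx)/\lambda\in BJ^B_\lambda x.$$
Moreover, $-B$ generates a continuous semigroup $e^{-tB}$ of nonexpansive mappings on $\overline{\operatorname{dom}}B$. Its orbits from $\operatorname{dom}B$ are Lipschitz and satisfy $-w'\in Bw$ almost everywhere.

Let $C$ be closed and convex, and let $T$ map $C$ into its nonempty closed bounded subsets. Put $F(T)=\{p:p\in Tp\}$. We say that $T$ satisfies *condition* $(\mathrm T_k)$, where $0\le k<1$, if:

- $F(T)\ne\emptyset$ and $Tp=\{p\}$ for $p\in F(T)$ (the endpoint condition);
- $\|z-p\|^2\le\|y-p\|^2+k\,d(y,Ty)^2$ for $y\in C$, $z\in Ty$, $p\in F(T)$ (demicontractivity);
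- $y_n\rightharpoonup y$, $z_n\in Ty_n$ and $y_n-z_n\to0$ imply $y\in F(T)$ (demiclosedness).

These are the assumptions of [14]. By [14, Lemma 2.6 and (3.5)], $F(T)$ is closed and convex, and for $z\in Ty$, $p\in F(T)$ and $0<\delta<1$,

$$\|(1-\delta)y+\delta z-p\|^2\le\|y-p\|^2-\delta(1-k-\delta)\|y-z\|^2.\tag{2.1}$$

For maximal monotone operators $M_\lambda$, the *lower limit* $\liminf_{\lambda\downarrow0}M_\lambda$ consists of all strong limits of families $(x_\lambda,x_\lambda^*)\in M_\lambda$. It is monotone. Since resolvents are nonexpansive, for each $r>0$,

$$(p,p^*)\in\liminf M_\lambda\iff J_r^{M_\lambda}(p+rp^*)\to p.\tag{2.2}$$

The *variational composition* is $(A^*BA)_v:=\liminf A^*B_\lambda A$. The *variational sum* of $B$ and $B'$ is the lower limit of $B_\lambda+B'_\mu$ as $(\lambda,\mu)\to0$ with $\lambda,\mu\ge0$ and $\lambda+\mu>0$, where $B_0=B$.

An operator $M$ on $\mathcal H$ is *representable* if there is a lower semicontinuous (lsc) convex function $\Phi:\mathcal H\times\mathcal H\to(-\infty,\infty]$ with $\Phi(x,x^*)\ge\langle x,x^*\rangle$ everywhere and equality exactly on $M$. Such operators are monotone, and their translates are representable.

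**Lemma 2.1.** (i) [11] *Every nonempty variational composition of a maximal monotone operator with a bounded linear operator is representable.*

(ii) [18] *In finite dimensions, every nonempty representable operator is an intersection of maximal monotone operators.*

**Lemma 2.2** ([6]; [4, Chap. IV]). *Let $M$ be maximal monotone and let $F(t):\mathcal H\to\mathcal H$, $t>0$, be nonexpansive. Suppose that*
$$\big(I+\tfrac rt(I-F(t))\big)^{-1}f\to J_r^Mf\qquad(t\downarrow0)$$
*for all $r>0$ and $f\in\mathcal H$. Then $F(t/n)^nx\to e^{-tM}x$ for $x\in\overline{\operatorname{dom}}M$, uniformly for bounded $t>0$.*

**Lemma 2.3** [24]. *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. If $b\geq0$ and $\limsup\beta_n\le b$, then $\limsup s_n\le b$.*

The case $b>0$ follows from the usual case $b=0$, applied to $\max\{s_n-b,0\}$.

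The *$\varepsilon$-enlargement* of a maximal monotone operator $B$ is
$$B^\varepsilon p=\{q:\langle x^*-q,x-p\rangle\ge-\varepsilon\text{ for all }(x,x^*)\in B\}.$$
Let $B_i$ be maximal monotone on $\mathcal H_i$ and let $L_i:\mathcal H\to\mathcal H_i$ be bounded and linear, $1\le i\le m$. The *extended sum* of the pairs $(B_i,L_i)$ is
$$Ep=\bigcap_{\varepsilon>0}\overline{\sum_{i=1}^mL_i^*B_i^\varepsilon(L_ip)}.$$
It contains the pointwise sum $\sum L_i^*B_iL_i$. We write $\overline E$ for the norm closure of its graph. The following description is in the spirit of the use of Fitzpatrick functions in [12].

**Lemma 2.4.** *We have $p^*\in Ep$ if and only if there are proper lsc convex functions $g_i$ on $\mathcal H_i$ such that*

$$g_i(x)\le\langle x^*,x-L_ip\rangle\qquad\text{for }(x,x^*)\in B_i,\tag{2.3}$$
$$\sum_ig_i(L_ix)\ge\langle p^*,x-p\rangle\qquad\text{for }x\in\mathcal H.\tag{2.4}$$

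*In this case $J_\lambda^{B_i}L_ip\to L_ip$ as $\lambda\downarrow0$. In particular, $L_ip\in\overline{\operatorname{dom}}B_i$.*

*Proof.* Let $p^*\in Ep$ and put
$$g_i(x)=\sup\{\langle q,x-L_ip\rangle-\varepsilon:\ \varepsilon>0,\ q\in B_i^\varepsilon(L_ip)\}.$$
Then (2.3) holds, and $g_i$ is proper, lsc and convex. For $q_i\in B_i^\varepsilon(L_ip)$,
$$\sum_i g_i(L_ix)\ge\Big\langle\sum_iL_i^*q_i,x-p\Big\rangle-m\varepsilon.$$
Passing to the closure and letting $\varepsilon\downarrow0$ gives (2.4). If $q\in B_i^1(L_ip)$, then $d_\lambda=\|J_\lambda^{B_i}L_ip-L_ip\|$ satisfies $d_\lambda^2\le\lambda(1+\|q\|d_\lambda)$. Hence $d_\lambda\to0$.

Conversely, assume (2.3) and (2.4). Every continuous affine minorant $\langle q,\cdot-L_ip\rangle+c$ of $g_i$ has $c\le0$. Otherwise (2.3) and maximality would give $q\in B_iL_ip$, and then $c\le g_i(L_ip)\le0$. Thus $g_i(L_ip)\le0$, and (2.4) forces $g_i(L_ip)=0$. It follows that $p^*\in\partial(\sum g_i\circ L_i)(p)$ and $\partial_\varepsilon g_i(L_ip)\subset B_i^\varepsilon(L_ip)$.

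The formula of Hiriart-Urruty and Phelps [13] states that
$$\partial(g\circ L)(p)=\bigcap_{\varepsilon>0}\overline{L^*\partial_\varepsilon g(Lp)}$$
for proper lsc convex $g$ finite at $Lp$. Applied to $g(x_1,\dots,x_m)=\sum g_i(x_i)$ and $L=(L_1,\dots,L_m)$, it gives $p^*\in Ep$. $\square$

## 3. Main Results

We first identify the operator that governs the algorithm. The estimates for the resolvent curve are of the type used by Brézis, Crandall and Pazy [5].

**Theorem 3.1.** *Let $B_1,B_2$ be maximal monotone with $A(\operatorname{dom}B_1)\cap\operatorname{dom}B_2\ne\emptyset$. Let $M_\lambda$ be given by (1.3), and put $M_v=\liminf M_\lambda$. Let $\{x_n\}$ be generated by (1.2) with $T=I$, where $r>0$ and*

$$\lambda_n=r\alpha_n\to0,\qquad\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0.\tag{3.1}$$

*Then $x_n-J_r^{M_{\lambda_n}}u\to0$. Moreover, $x_n\to p$ if and only if $u\in p+rM_vp$. Thus $\{x_n\}$ converges strongly for every $u$ if and only if $M_v$ is maximal monotone.*

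Condition (3.1) allows $\alpha_n=(n+1)^{-a}$ with $0<a<1$. It implies $\sum\alpha_n=\infty$ and $\lambda_{n+1}/\lambda_n\to1$.

*Proof.* The operator $M_\lambda$ is maximal, being a monotone Lipschitz perturbation of $B_1$. Put $p_\lambda=J_r^{M_\lambda}u$ and $b_\lambda=(B_2)_\lambda Ap_\lambda$. Then

$$r^{-1}(u-p_\lambda)-\gamma A^*b_\lambda\in B_1p_\lambda,\qquad b_\lambda\in B_2(Ap_\lambda-\lambda b_\lambda).\tag{3.2}$$

Choose $x_0$, $a_0\in B_1x_0$ and $b_0\in B_2Ax_0$. The monotonicity of $B_1$ and $B_2$ gives
$$\langle r^{-1}(u-p_\lambda)-a_0-\gamma A^*b_0,\ p_\lambda-x_0\rangle\ge\gamma\lambda\langle b_\lambda-b_0,b_\lambda\rangle.$$
Hence $p_\lambda$ and $\sqrt\lambda\,b_\lambda$ are bounded for $\lambda\le1$. Comparing (3.2) for two parameters, we get
$$r^{-1}\|p_\lambda-p_\mu\|^2\le-\gamma\langle b_\lambda-b_\mu,\lambda b_\lambda-\mu b_\mu\rangle\le\gamma\frac{(\lambda-\mu)^2}{4\mu}\|b_\lambda\|^2.$$
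Thus there is a constant $c$ with

$$\|p_\lambda-p_\mu\|\le c\,|\lambda-\mu|/\sqrt{\lambda\mu}\qquad(0<\lambda,\mu\le1).\tag{3.3}$$

Write $p_n=p_{\lambda_n}$ and $d_n=\alpha_n(u-p_n)$. The mapping $W_n=I-\gamma A^*(I-J^{B_2}_{\lambda_n})A$ is nonexpansive, and
$$W_np_n+d_n-p_n\in\lambda_nB_1p_n,\qquad W_nx_n-y_n\in\lambda_nB_1y_n.$$
By monotonicity, $\|y_n-p_n\|^2+2\langle d_n,y_n-p_n\rangle\le\|x_n-p_n\|^2$. Since $x_{n+1}-p_n=d_n+(1-\alpha_n)(y_n-p_n)$, we obtain
$$\|x_{n+1}-p_n\|^2\le(1-\alpha_n)\|x_n-p_n\|^2+\|d_n\|^2.$$
By (3.1) and (3.3), $\|p_{n+1}-p_n\|=o(\alpha_n)$. Therefore
$$\begin{aligned}\|x_{n+1}-p_{n+1}\|^2&\le(1+\tfrac{\alpha_n}2)\|x_{n+1}-p_n\|^2+(1+\tfrac2{\alpha_n})\|p_{n+1}-p_n\|^2\\&\le(1-\tfrac{\alpha_n}2)\|x_n-p_n\|^2+o(\alpha_n).\end{aligned}$$
Lemma 2.3 gives $x_n-p_n\to0$.

Every small $\lambda$ lies between $\lambda_n$ and $\lambda_{n+1}$ for some large $n$. By (3.3), $p_n\to p$ is therefore equivalent to $p_\lambda\to p$. Now apply (2.2) and Minty's theorem. $\square$

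For $B_1=0$ and $\gamma=1$, the operator $M_v$ is $(A^*B_2A)_v$. To determine which operators arise in this way, we need an approximation lemma.

**Lemma 3.2.** *Let $\mathcal H$ be separable and let $M$ be representable, with $(0,0)\in M$. There are firmly nonexpansive mappings $Q_n:\mathcal H\to\mathcal H$ with $Q_n0=0$ such that*
$$M=\{(p,p^*):Q_n(p+p^*)\to p\}.$$

*Proof.* Fix $(p,p^*)\notin M$ and put $f=p+p^*$. We claim that there is $\eta>0$ such that every nonempty finite $S\subset M$ has a maximal monotone extension $N$ with

$$\|J_1^Nf-p\|\ge\eta.\tag{3.4}$$

In finite dimensions this follows from Lemma 2.1(ii). Assume that $\dim\mathcal H=\infty$, and let $\Phi$ represent $M$. For $S=\{(x_i,x_i^*)\}$ put
$$q_i(z)=\langle z-x_i,f-z-x_i^*\rangle.$$
For a probability vector $t$, let $(\bar x,\bar x^*)=\sum t_i(x_i,x_i^*)$ and $\kappa=\sum t_i\langle x_i,x_i^*\rangle-\langle\bar x,\bar x^*\rangle$. The convexity of $\Phi$ gives

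$$0\le\Phi(\bar x,\bar x^*)-\langle\bar x,\bar x^*\rangle\le\kappa.\tag{3.5}$$

Completing the square, $\sum t_iq_i(z)=\rho_t^2-\|z-z_t\|^2$, where
$$z_t=\tfrac12(f+\bar x-\bar x^*),\qquad\rho_t^2=\tfrac14\|f-\bar x-\bar x^*\|^2+\kappa.$$
Choose $t$ to minimize $\rho_t^2=\max_z\sum t_iq_i(z)$. The derivative of this function towards the $i$th vertex of the simplex is $q_i(z_t)-\rho_t^2$. Hence $q_i(z_t)\ge\rho_t^2$ for all $i$.

Take a unit vector $e$ orthogonal to $p$, $f$ and all $x_i,x_i^*$, and put $z=z_t+\rho_te$. Then $q_i(z)=q_i(z_t)-\rho_t^2\ge0$, so $S\cup\{(z,f-z)\}$ is monotone. Each of its maximal monotone extensions $N$ satisfies
$$\|J_1^Nf-p\|^2=\|z_t-p\|^2+\rho_t^2.$$
If this quantity tended to zero along a sequence of sets $S$, we would have $(\bar x,\bar x^*)\to(p,p^*)$ and $\kappa\to0$. Then (3.5) and lower semicontinuity would give $(p,p^*)\in M$. This proves the claim.

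Resolvents are nonexpansive. So the same operators $N$ satisfy (3.4), with $\eta/2$, at all points of an open neighbourhood of $(p,p^*)$ that does not depend on $S$. Countably many such neighbourhoods $U_j$ cover the complement of $M$.

Choose increasing finite sets $S_n\subset M$ that contain $(0,0)$ and have dense union in $M$. Let $j(n)$ take every index infinitely often, and let $Q_n$ be the resolvent chosen for $S_n$ and $U_{j(n)}$. Then $Q_n(x+x^*)\to x$ on $\bigcup S_n$, and hence on $M$. This convergence fails on each $U_j$. $\square$

**Theorem 3.3.** *Let $\mathcal H$ be separable and let $M\subset\mathcal H\times\mathcal H$ be nonempty. The following are equivalent:*

(i) *$M$ is representable.*

(ii) *$M=(A^*BA)_v$ for some bounded linear $A:\mathcal H\to\mathcal H_2$ and some maximal monotone $B$ on $\mathcal H_2$.*

(iii) *For each $(x_0,x_0^*)\in M$ there is a maximal monotone $B$ on $\mathcal H\times\mathbb R$ such that $(x_0^*,0)\in B(x_0,0)$ and $M=(A^*BA)_v$, where $Ax=(x,0)$.*

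*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.1(i). Assume (i). Replacing $B$ by $B(\cdot-Ax_0)+Ax_0^*$ replaces $A^*B_\lambda A$ by $A^*B_\lambda A(\cdot-x_0-\lambda x_0^*)+x_0^*$. We may therefore assume that $(x_0,x_0^*)=(0,0)$.

We join the mappings of Lemma 3.2 by a path, and let $B$ run slowly along this path as the extra coordinate tends to zero.

*Step 1: the path.* Extend $Q_n$ to real indices $s\ge1$ by linear interpolation, and put
$$R_s=(1-1/s)Q_s+(1/s)I.$$
Then $R_s$ is firmly nonexpansive and $(1/s)$-strongly monotone, $R_s0=0$, and

$$\|R_sf-R_tf\|\le4|s-t|\|f\|.\tag{3.6}$$

Moreover, $R_s(p+p^*)\to p$ as $s\to\infty$ exactly when $(p,p^*)\in M$.

The mapping $R_s$ is a bijection with $s$-Lipschitz inverse. Hence $G_s=R_s^{-1}-I$ is monotone and $(s+1)$-Lipschitz, with $G_s0=0$. Applying (3.6) to $f=R_t^{-1}x$ gives

$$\|G_sx-G_tx\|\le4st|s-t|\|x\|.\tag{3.7}$$

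*Step 2: the operator.* For $y>0$ put
$$s(y)=\big(1+\log(1+1/y)\big)^{1/4},\qquad\varepsilon(y)=1/s(y).$$
Then $4s^2|s'|\le\varepsilon/y$ and $0\le\varepsilon'\le\varepsilon/(4y)$. On $\mathcal H\times(0,\infty)$ define
$$a(x,y)=G_{s(y)}x+12\varepsilon(y)x,\qquad\widetilde B(x,y)=\Big(a(x,y),\,-\varepsilon(y)\frac{\|x\|^2}y\Big).$$

Fix a direction $(\xi,\eta)$ and put $\zeta=|\eta|\|x\|/y$. Consider the continuous function $t\mapsto\langle\widetilde B(x+t\xi,y+t\eta),(\xi,\eta)\rangle$. By (3.7) and the monotonicity of each $G_s$, its lower right Dini derivative at $0$ is at least
$$\varepsilon\big(12\|\xi\|^2-4\|\xi\|\zeta\big)+\varepsilon\big(-2\|\xi\|\zeta+\tfrac34\zeta^2\big)=\tfrac34\varepsilon\,(4\|\xi\|-\zeta)^2\ge0.$$
The two brackets come from the two components of $\widetilde B$. This holds at every point of the half-space, so $\widetilde B$ is monotone.

Let $B$ be a maximal monotone extension of $\widetilde B$. Its graph is closed and $\widetilde B(0,y)=0$, so $(0,0)\in B(0,0)$.

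*Step 3: the composition.* Put $M_\lambda=A^*B_\lambda A$. We show that, for every $f\in\mathcal H$,

$$J_1^{M_\lambda}f-R_{s(\sqrt\lambda)}f\to0\qquad(\lambda\downarrow0).\tag{3.8}$$

Both terms vanish if $f=0$. Let $f\ne0$ and $\lambda\le1$. For each $y>0$, the equation
$$x+(1+\lambda)a(x,y)=f$$
has a unique solution $x(y)$, which is continuous in $y$. Since $\langle a(x,y),x\rangle\ge0$ and $\|a(x,y)\|\le14s(y)\|x\|$,
$$\frac{\|f\|}{29s(y)}\le\|x(y)\|\le\|f\|,\qquad\|a(x(y),y)\|\le\|f\|.$$
As $y^2s(y)^3\to0$ for $y\downarrow0$, the intermediate value theorem provides $y=y_\lambda>0$ with $y^2s(y)=\lambda\|x(y)\|^2$.

Write $x=x(y)$ and $a=a(x,y)$ for this $y$. Then $(x,y)+\lambda\widetilde B(x,y)=(x+\lambda a,0)$. Thus $M_\lambda(x+\lambda a)=a$ and $J_1^{M_\lambda}f=x+\lambda a$. Also, $x=R_{s(y)}(f-\lambda a-12\varepsilon(y)x)$. Consequently,

$$\|J_1^{M_\lambda}f-R_{s(y)}f\|\le(2\lambda+12\varepsilon(y))\|f\|.\tag{3.9}$$

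The bounds for $\|x\|$ give
$$\frac{\lambda\|f\|^2}{29^2s(y)^3}\le y^2\le\lambda\|f\|^2.$$
Hence $y\to0$ and $s(y)\to\infty$ as $\lambda\downarrow0$. Since $s^4$ is a $1$-Lipschitz function of $\log y$,
$$|s(y)-s(\sqrt\lambda)|\le\frac{|\log y-\log\sqrt\lambda|}{s(y)^3}\le\frac{c_f+\frac32\log s(y)}{s(y)^3}\to0.$$
Together with (3.6) and (3.9), this proves (3.8).

Finally, $s(\sqrt\lambda)$ tends continuously to infinity. By (2.2), (3.8) and Step 1, $\liminf M_\lambda=M$. $\square$

In Theorem 3.1, the set of anchors giving convergence is closed, because the mappings $J_r^{M_\lambda}$ are nonexpansive. Every nonempty closed set occurs.

**Corollary 3.4.** *Let $Z$ be a nonempty closed subset of a separable space $\mathcal H_1$, and let $r>0$. Take $\mathcal H_2=\mathcal H_1\times\mathbb R$, $Ax=(x,0)$, $B_1=0$, $T=I$ and $\gamma=1$. There is a maximal monotone $B_2$ such that (1.1) has a solution and, for all $x_1$ and all parameters satisfying (3.1), the sequence (1.2) converges strongly if and only if $u\in Z$.*

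*Proof.* Fix $z_0\in Z$ and put $W=(Z-z_0)/(1+r)$. Let $\psi$ be the lsc convex hull of the function equal to $\|\cdot\|^2$ on $W$ and to $\infty$ elsewhere. For $w\in W$ and any $p$,
$$\|w\|^2\ge2\langle p,w\rangle-\|p\|^2+d(p,W)^2.$$
Hence $\psi(p)\ge\|p\|^2+d(p,W)^2$, while $\psi=\|\cdot\|^2$ on $W$. So $\psi(x)+i_{\{0\}}(x-x^*)$ represents $\{(w,w):w\in W\}$.

The translate $M=\{(z_0+w,w):w\in W\}$ is representable and $\operatorname{ran}(I+rM)=Z$. Apply Theorem 3.3(iii) at $(z_0,0)$, and then Theorem 3.1. $\square$

We turn to the positive results. The next theorem treats the full algorithm and needs neither a common solution nor slow variation of the parameters.

**Theorem 3.5.** *Let $B_1,B_2$ be maximal monotone, and let $T$ satisfy $(\mathrm T_k)$ on a closed convex set $C\supset\operatorname{dom}B_1$. Let $E$ be the extended sum of $(B_1,I)$, $(\gamma B_2,A)$ and $(N_{F(T)},I)$. Let $\{x_n\}$ be generated by (1.2), where*

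(i) $0<\delta<1-k$;

(ii) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(iii) $\lambda_n/\alpha_n\to r\in(0,\infty)$.

*If $u\in\hat x+r\overline E\hat x$, then $x_n\to\hat x$. In particular, if $\overline E$ contains a maximal monotone operator $M$, then $x_n\to J_r^Mu$ for all $u,x_1\in\mathcal H_1$.*

*Proof.* It suffices to show that every $(p,p^*)\in E$ satisfies

$$\sigma:=\limsup_n\|x_n-p\|\le2\|u-p-rp^*\|,\tag{3.10}$$

since we may then let $(p,p^*)\to(\hat x,(u-\hat x)/r)$.

Take $g_1,g_2,g_3$ from Lemma 2.4. That lemma also gives $p\in F(T)$. By (2.3), $g_3\le0$ on $F(T)$, so

$$g_1(x)+g_2(Ax)\ge\langle p^*,x-p\rangle\qquad(x\in F(T)).\tag{3.11}$$

Put $v_n=J^{B_2}_{\lambda_n}Ax_n$, $e_n=Ax_n-v_n$ and $w_n=x_n-\gamma A^*e_n$. Since $e_n\in\lambda_nB_2v_n$ and $w_n-y_n\in\lambda_nB_1y_n$, inequality (2.3) yields
$$\begin{aligned}\|w_n-p\|^2&\le\|x_n-p\|^2-\gamma(2-\gamma\|A\|^2)\|e_n\|^2-2\lambda_ng_2(v_n),\\\|y_n-p\|^2&\le\|w_n-p\|^2-\|w_n-y_n\|^2-2\lambda_ng_1(y_n).\end{aligned}$$
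Write
$$s_n=\|x_n-p\|^2,\quad\rho_n=\|e_n\|+\|w_n-y_n\|+\|y_n-z_n\|,\quad\Gamma_n=g_1(y_n)+g_2(v_n).$$
With (2.1), we get $\|u_n-p\|^2\le s_n-\kappa\rho_n^2-2\lambda_n\Gamma_n$ for some constant $\kappa>0$. Also,
$$s_{n+1}\le(1-\alpha_n)\|u_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle.$$
Therefore $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$, where
$$\beta_n=2\langle u-p,x_{n+1}-p\rangle-\frac{1-\alpha_n}{\alpha_n}\big(\kappa\rho_n^2+2\lambda_n\Gamma_n\big).$$

The norms of $y_n-x_n$, $u_n-x_n$ and $v_n-Ax_n$ are $O(\rho_n)$, and $g_1,g_2$ have continuous affine minorants. So there are constants $c,c'$ such that, for large $n$,

$$\beta_n\le c(1+\sqrt{s_n}+\rho_n)-\frac{\kappa\rho_n^2}{2\alpha_n}\le\frac{s_n}2+c'.\tag{3.12}$$

Hence $s_{n+1}\le\max\{s_n,2c'\}$ for large $n$, and $\{x_n\}$ is bounded.

We claim that $\limsup\beta_n\le2\|u-p-rp^*\|\sigma$. We may assume that this upper limit is finite, and pass to a subsequence along which it is attained and $x_n\rightharpoonup\bar x$. By (3.12), $\rho_n\to0$ along this subsequence. Thus $y_n\rightharpoonup\bar x$, $x_{n+1}\rightharpoonup\bar x$ and $v_n\rightharpoonup A\bar x$. Demiclosedness gives $\bar x\in F(T)$. By weak lower semicontinuity and (3.11), $\liminf\Gamma_n\ge\langle p^*,\bar x-p\rangle$. Hence
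$$\lim\beta_n\le2\langle u-p-rp^*,\bar x-p\rangle\le2\|u-p-rp^*\|\sigma.$$
Lemma 2.3 now gives $\sigma^2\le2\|u-p-rp^*\|\sigma$, which implies (3.10). $\square$

The functions of Lemma 2.4 also control products without an anchor, in which resolvents may be replaced by semigroups.

**Theorem 3.6.** *Let $B_1,\dots,B_m$ be maximal monotone on $\mathcal H$, let $C_i=\overline{\operatorname{dom}}B_i$, and let $E$ be the extended sum of the pairs $(B_i,I)$. Suppose that $\overline E$ contains a maximal monotone operator $M$. For each $i$, choose either $U_i(t)=J_t^{B_i}$ or $U_i(t)=e^{-tB_i}P_{C_i}$. Then*
$$\big(U_m(t/n)\cdots U_1(t/n)\big)^nx\to e^{-tM}x\qquad(x\in\overline{\operatorname{dom}}M),$$
*uniformly for bounded $t>0$.*

*Proof.* Put $F(t)=U_m(t)\cdots U_1(t)$. Let $r>0$, $(p,p^*)\in E$ and $f=p+rp^*$. Let $x_t$ be the solution of

$$F(t)x_t=x_t+\tfrac tr(x_t-f).\tag{3.13}$$

We shall prove that $x_t\to p$ as $t\downarrow0$. Since $x_t$ is a nonexpansive function of $f$, this convergence extends to all pairs in $\overline E$. In particular it holds on $M$, and Lemma 2.2 completes the proof.

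*Step 1: an energy inequality.* Take $g_i$ from Lemma 2.4, and recall that $p\in C_i$. Put $x^0=x_t$ and $x^i=U_i(t)x^{i-1}$. For $0\le s\le t$, let $w_i(s)=e^{-sB_i}P_{C_i}x^{i-1}$ in the semigroup case and $w_i(s)=x^i$ in the resolvent case. Let $\bar w_i$ be the mean of $w_i$ over $[0,t]$. Then

$$\|x^i-p\|^2+\|x^{i-1}-w_i(0)\|^2+2t\,g_i(\bar w_i)\le\|x^{i-1}-p\|^2.\tag{3.14}$$

For a resolvent, this follows from (2.3) and $x^{i-1}-x^i\in tB_ix^i$. For an orbit $w$ starting in $\operatorname{dom}B_i$, (2.3) gives $\frac d{ds}\|w-p\|^2\le-2g_i(w)$. By Jensen's inequality,
$$\|w(t)-p\|^2+2t\,g_i(\bar w)\le\|w(0)-p\|^2.$$
Lower semicontinuity extends this to orbits starting in $C_i$. Adding the usual inequality for $P_{C_i}$ gives (3.14).

Summing (3.14) over $i$ and using (3.13), we obtain

$$\frac1r\|x_t-p\|^2+\frac1{2t}\sum_i\|x^{i-1}-w_i(0)\|^2\le\langle p^*,x_t-p\rangle-\sum_ig_i(\bar w_i).\tag{3.15}$$

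*Step 2: distances to $p$.* For fixed $y\in C_i$, nonexpansiveness and continuity of the semigroup give

$$\|w_i(s')-y\|\le\|w_i(s)-y\|+o(1)\qquad(0\le s\le s'\le t).\tag{3.16}$$

Similarly, $\|w_i(0)-p\|\le\|x^{i-1}-p\|+o(1)$, because $P_{C_i}p=p$ and $J_t^{B_i}p\to p$. These error terms do not depend on $s$, $s'$ or $x_t$.

Thus $\|\bar w_i-p\|\le\|x_t-p\|+o(1)$. Each $g_i$ has a continuous affine minorant, so (3.15) shows that $x_t$ stays bounded and that $x^{i-1}-w_i(0)\to0$. By (3.13), also $x^m-x^0\to0$.

Along the successive paths, the distance to $p$ increases by at most $o(1)$, and its final value differs from its initial value by $o(1)$. Hence

$$\sup_{0\le s\le t}\big|\,\|w_i(s)-p\|-\|x_t-p\|\,\big|\to0.\tag{3.17}$$

*Step 3: $\bar w_i-x_t\rightharpoonup0$.* Take any $t_j\downarrow0$ and $s_j\in[0,t_j]$, and consider the paths belonging to $t=t_j$. Pass to a subsequence along which $w_i(0)$, $w_i(s_j)$ and $w_i(t_j)$ converge weakly for every $i$. By Step 2, the last limit for $i$ is the first limit for $i+1$. The last limit for $m$ and the first limit for $1$ both equal the weak limit of $x_{t_j}$. So these limits form a cycle.

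Let $\xi_j\rightharpoonup\xi$ and $\xi'_j\rightharpoonup\xi'$ be two consecutive sequences on the same path $w_i$. Then $\xi\in C_i$, and
$$-2\langle\xi'_j-\xi_j,\xi-p\rangle=\big(\|\xi'_j-\xi\|^2-\|\xi_j-\xi\|^2\big)-\big(\|\xi'_j-p\|^2-\|\xi_j-p\|^2\big).$$
The first bracket has nonpositive upper limit by (3.16), and the second tends to zero by (3.17). Thus $\langle\xi'-\xi,\xi-p\rangle\ge0$, that is,
$$\|\xi'-p\|^2\ge\|\xi-p\|^2+\|\xi'-\xi\|^2.$$
Summing around the cycle shows that all the limits coincide. Since $t_j$ and $s_j$ were arbitrary, $\sup_s|\langle w_i(s)-x_t,v\rangle|\to0$ for each $v\in\mathcal H$. Averaging over $s$ proves the assertion.

*Step 4: conclusion.* Let $t_j\downarrow0$ with $x_{t_j}\rightharpoonup\bar x$. By Step 3 and (2.4),
$$\liminf_j\sum_ig_i(\bar w_i)\ge\sum_ig_i(\bar x)\ge\langle p^*,\bar x-p\rangle.$$
Then (3.15) gives $x_{t_j}\to p$. Since $x_t$ stays bounded, $x_t\to p$. $\square$

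## 4. Other Split Problems Covered by the Main Results

We now give a class of operators for which the hypothesis on $\overline E$ follows from mere compatibility of the domains.

### 4.1. Closed Bifunctions

**Definition 4.1.** Let $D\subset\mathcal H$ be nonempty and convex, but not necessarily closed. We call $h:D\times D\to\mathbb R$ a *closed bifunction* if:

- (F1) $h(x,x)=0$ and $h(x,\cdot)$ is convex, for $x\in D$;
- (F2) $\limsup_{t\downarrow0}h(x+t(y-x),y)\le h(x,y)$ for $x,y\in D$;
- (F3) for each $y\in D$ there is an lsc convex function $g_y$ on $\mathcal H$, equal to $\infty$ outside $D$, with $h(y,x)\le g_y(x)\le-h(x,y)$ for $x\in D$.

As in [23], we associate with $h$ the operator
$$B_h=\{(x,x^*)\in D\times\mathcal H:\ h(x,y)\ge\langle x^*,y-x\rangle\text{ for all }y\in D\}.$$

**Lemma 4.2.** (i) *If $h$ is a closed bifunction, then $B_h$ is maximal monotone.*

(ii) *Let $h_i$ be closed bifunctions on $D_i\subset\mathcal H_i$, and let $L_i:\mathcal H\to\mathcal H_i$ be bounded and linear, $1\le i\le m$. If $D=\bigcap L_i^{-1}(D_i)\ne\emptyset$, then $h(x,y)=\sum h_i(L_ix,L_iy)$ is a closed bifunction on $D$. Moreover, $B_h$ is contained in the extended sum of the pairs $(B_{h_i},L_i)$.*

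*Proof.* (i) We adapt the classical existence argument for equilibrium problems [3]. Monotonicity follows from (F3). Given $f\in\mathcal H$, the sets
$$S_y=\{x:g_y(x)+\langle x-f,x-y\rangle\le0\},\qquad y\in D,$$
are closed, convex and bounded, hence weakly compact. For a convex combination $x=\sum t_jy_j$ of points of $D$,
$$\sum_jt_j\big(g_{y_j}(x)+\langle x-f,x-y_j\rangle\big)\le-\sum_jt_jh(x,y_j)\le0.$$
So $x\in\bigcup_jS_{y_j}$. By Fan's lemma [9], compact sets with this covering property have a common point $x$, which lies in $D$.

For $y\in D$ and $y_t=x+t(y-x)$, $0<t<1$,
$$0\le t\,h(y_t,y)+(1-t)h(y_t,x)\le t\,h(y_t,y)+t(1-t)\langle x-f,y-x\rangle.$$
Dividing by $t$ and using (F2) gives $f-x\in B_hx$. Minty's theorem applies.

(ii) Conditions (F1)–(F3) pass to $h$, with $g_y=\sum g^i_{L_iy}\circ L_i$. If $p^*\in B_hp$, the functions $g^i_{L_ip}$ satisfy (2.3) by the right inequality in (F3), and (2.4) by the left one. Apply Lemma 2.4. $\square$

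### 4.2. The Split Equilibrium and Split Minimization Problems

A bifunction satisfying the usual conditions (A1)–(A4) of [14, Sect. 4.2] on a closed convex set $D$ is closed: take $g_y=h(y,\cdot)$ on $D$. If $f$ is proper, lsc and convex, then $h(x,y)=f(y)-f(x)$ is closed on $\operatorname{dom}f$, with $g_y=f-f(y)$ and $B_h=\partial f$.

**Theorem 4.3.** *Let $h_1,h_2$ be closed bifunctions on $D_1\subset C$ and $D_2\subset\mathcal H_2$, and put $B_i=B_{h_i}$. Let $T$ and the parameters be as in Theorem 3.5. Assume that*
$$D:=F(T)\cap D_1\cap A^{-1}(D_2)\ne\emptyset.$$
*Then, for all $u$ and $x_1$, the sequence (1.2) converges strongly to the unique $\hat x\in D$ such that*
$$h_1(\hat x,y)+\gamma h_2(A\hat x,Ay)+\tfrac1r\langle\hat x-u,y-\hat x\rangle\ge0\qquad(y\in D).$$

*Proof.* Apply Lemma 4.2 to $h_1$, $\gamma h_2$ and the zero bifunction on $F(T)$, whose operator is $N_{F(T)}$. Then use Theorem 3.5. $\square$

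For $B_i=\partial f_i$, the limit is the minimizer over $F(T)$ of
$$f_1(x)+\gamma f_2(Ax)+\frac1{2r}\|x-u\|^2.$$
This function need only be finite at one point of $F(T)$. No Lagrange multiplier has to exist.

### 4.3. Product Formulas for Operators That Are Not Gradients

Lemma 4.2 and Theorem 3.6 give the following.

**Theorem 4.4.** *Let $h_1,\dots,h_m$ be closed bifunctions on subsets $D_i$ of $\mathcal H$ with $\bigcap D_i\ne\emptyset$. Then the product formula of Theorem 3.6 holds for $B_i=B_{h_i}$, with $M=B_{h_1+\dots+h_m}$.*

Besides the two types in Sect. 4.2, the following bifunctions are closed.

(a) *Sectorial forms.* Let $\mathfrak a$ be a closed sectorial form with vertex $0$ and domain $D$ in a complex Hilbert space, regarded as a real space. Take $h(x,y)=\operatorname{Re}\mathfrak a(x,y-x)$ and $g_y(x)=\operatorname{Re}\mathfrak a(x,x-y)$. The function $g_y$ is convex and continuous in the form norm. A sequence that converges in $\mathcal H$, with $g_y$ bounded above, is bounded in that norm. Weak compactness therefore shows that $g_y$ is lsc on $\mathcal H$.

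(b) *Coercive monotone operators.* Let $V$ be a reflexive Banach space continuously embedded in $\mathcal H$. Let $\mathcal A:V\to V^*$ be monotone and hemicontinuous, with $\langle\mathcal Ax,x\rangle\ge c\|x\|_V^q-c'$ for some $c>0$ and $q>1$. Take $D=V$ and $h(x,y)=\langle\mathcal Ax,y-x\rangle$. Monotonicity gives
$$\langle\mathcal Ax,x-y\rangle\ge\tfrac12\langle\mathcal Ax,x\rangle+\tfrac12\langle\mathcal A(2y),x-2y\rangle.$$
So, for a sufficiently large constant $c_y$, the inequalities in (F3) hold with
$$g_y(x)=\langle\mathcal Ay,x-y\rangle+\max\{\tfrac c4\|x\|_V^q-c_y,0\}.$$
The sublevel sets of $g_y$ are weakly compact in $V$, hence closed in $\mathcal H$.

When all $h_i$ come from convex functions, Theorem 4.4 gives the formula of Kato and Masuda [16]. For two forms of type (a), it gives the sectorial formula of [15] on the closure of the common form domain. It also covers type (b), equilibrium bifunctions, and any mixture of the four types.

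## 5. An Example in the Plane

An operator $B$ is *$N$-cyclically monotone* if $\sum_{i=1}^N\langle w_i^*,w_i-w_{i+1}\rangle\ge0$ whenever $(w_i,w_i^*)\in B$ and $w_{N+1}=w_1$. A maximal monotone operator is a subdifferential exactly when it has this property for every $N$. The next result shows that no finite $N$ can replace the hypotheses of Sect. 4. The dimension is minimal, since every maximal monotone operator on $\mathbb R$ is a subdifferential.

Let $A:\mathbb R\to\mathbb R^2$ be given by $Ax=(x,0)$. Put $L=\mathbb R\times\{0\}$ and $\varphi(x,y)=-x+i_L(x,y)$.

**Theorem 5.1.** *Let $N\ge2$, and let $\{\alpha_n\},\{\lambda_n\}$ satisfy (ii) and (iii) of Theorem 3.5. There is an $N$-cyclically monotone, maximal monotone operator $B$ on $\mathbb R^2$, with $0\in B0$, such that:*

(i) *$(A^*BA)_v=\{(0,0)\}$, and the variational sum of $B$ and $N_L$ is not maximal;*

(ii) *for $B_1=0$, $B_2=B$, $T=I$ and $\gamma=1$, the sequence (1.2) diverges for every $x_1$ and every $u\ne0$;*

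(iii) *for every $t>0$, the sequence $\big(e^{-(t/n)\partial\varphi}P_Le^{-(t/n)B}\big)^n0$ diverges, although $0\in\operatorname{dom}B\cap\operatorname{dom}\partial\varphi$.*

*Proof.* Put $K=20N^3$. Choose successively disjoint finite blocks $\Lambda_j$ of consecutive integers and compact intervals $I_j$ such that
$$\sum_{n\in\Lambda_j}\alpha_n\ge j,\qquad\tfrac12\log\lambda_n+[-j,j]\subset I_j\quad(n\in\Lambda_j),\qquad\max I_{j+1}\le\min I_j-1.$$
This is possible because $\lambda_n\to0$ and $\sum\alpha_n=\infty$. Let $K_j=K$ for even $j$ and $K_j=K+1$ for odd $j$. Choose a $1$-Lipschitz function $\theta:\mathbb R\to[K,K+1]$ equal to $K_j$ on $I_j$. Define
$$B(x,y)=\Big(\theta(\log y)\,x,\ -\frac{x^2}y\Big)\quad(y>0),\qquad B(0,0)=\{0\}\times(-\infty,0],$$
and let $B$ be empty elsewhere.

*Cyclic monotonicity.* The part of the graph over $y>0$ is dense in the graph, so we consider a cycle of points $(x_i,y_i)$ with $y_i>0$. Put $\theta_i=\theta(\log y_i)$ and $t_i=\log(y_{i+1}/y_i)$, and let
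$$\mu=\min_i|x_i|,\qquad\Delta=\sum_i|x_i-x_{i+1}|,\qquad\tau=\min\{1,\max_i|t_i|\}.$$
Since $\sum t_i=0$, the cyclic sum equals
$$\begin{aligned}&\tfrac12\sum\theta_i(x_i-x_{i+1})^2+\tfrac12\sum(\theta_i-\theta_1)(x_i^2-x_{i+1}^2)\\&\qquad+\mu^2\sum(e^{t_i}-1-t_i)+\sum(x_i^2-\mu^2)(e^{t_i}-1).\end{aligned}$$
We have $|x_i|\le\mu+\Delta$, $|\theta_i-\theta_1|\le N\tau$, $e^{t_i}-1\ge-\tau$ and $\sum(e^{t_i}-1-t_i)\ge\tau^2/3$. Hence the cyclic sum is at least
$$\frac K{2N}\Delta^2+\frac{\mu^2\tau^2}3-3N\tau(\mu+\Delta)\Delta\ \ge\ \Big(10N^2-\frac{27}4N^2-3N\Big)\Delta^2\ \ge\ 0.$$

*Maximality.* Let $(f_1,f_2)\in\mathbb R^2$. If $f_1\ne0$, put $x(y)=f_1/(1+\theta(\log y))$. The equation $y-x(y)^2/y=f_2$ has a positive solution by the intermediate value theorem. If $f_1=0$, take the point $(0,\max\{f_2,0\})$. Thus $I+B$ is onto.

For $x\ne0$, the resolvent is given by

$$J_\lambda^B(x,0)=(x',\sqrt\lambda\,|x'|),\qquad x'=\frac x{1+\lambda\theta(\log(\sqrt\lambda\,|x'|))}.\tag{5.1}$$

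(i) If $x_\lambda\to x\ne0$, then (5.1) gives
$$A^*B_\lambda Ax_\lambda=\theta\big(\tfrac12\log\lambda+\log|x|\big)x+o(1),$$
which has no limit. If $x_\lambda\to0$, then $|A^*B_\lambda Ax_\lambda|\le(K+1)|x_\lambda|\to0$. Hence $(A^*BA)_v=\{(0,0)\}$.

The variational sum is contained in $\liminf(B_\lambda+N_L)$. By the same computation, this operator has domain $\{0\}$ and value $\{0\}\times\mathbb R$. It is properly contained in $N_{\{0\}}$.

(ii) By symmetry we may take $u>0$. Let $\vartheta_n$ be the value of $\theta$ in (5.1) at step $n$, with $\vartheta_n=K$ if $x_n=0$. Then
$$x_{n+1}=(1-\alpha_nc_n)x_n+\alpha_nc_n\frac u{c_n},\qquad c_n=\frac{1+\lambda_n\vartheta_n/\alpha_n}{1+\lambda_n\vartheta_n}=1+r\vartheta_n+o(1).$$
Here $0<\alpha_nc_n<1$ and $\sum\alpha_nc_n=\infty$. So $x_n$ eventually stays in a compact subinterval of $(0,\infty)$. By (5.1), $\vartheta_n=K_j$ for $n\in\Lambda_j$ when $j$ is large. At the end of that block, the iterate is therefore $u/(1+rK_j)+o(1)$. Even and odd $j$ give different cluster points.

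(iii) For $\xi>0$, the orbit $(x(s),y(s))=e^{-sB}(\xi,0)$ satisfies

$$x(s)=\xi\exp\Big(-\int_0^s\theta(\log y(\sigma))\,d\sigma\Big),\qquad y(s)^2=2\int_0^sx(\sigma)^2\,d\sigma.\tag{5.2}$$

This follows by integrating the differential equation from $(\xi,\eta)$, $\eta>0$, and letting $\eta\downarrow0$. The orbit from $0$ is constant.

Put $\omega=t/n$. Since $e^{-\omega\partial\varphi}(x,0)=(x+\omega,0)$, the successive points $(\xi_l,0)$ of the product satisfy
$$\xi_0=0,\qquad\xi_{l+1}=e^{-\omega\bar\theta_l}\xi_l+\omega,$$
where, for $l\geq1$, $\bar\theta_l\in[K,K+1]$ is the mean of $\theta(\log y(s))$ over the corresponding step. Thus
$$l\omega e^{-(K+1)t}\le\xi_l\le t\quad(l\le n),\qquad\xi_n=\omega\sum_{l=1}^n\exp\Big(-\omega\sum_{i=l}^{n-1}\bar\theta_i\Big).$$

Fix $\varepsilon>0$. By (5.2), $\log y(s)=\frac12\log s+O(1)$, uniformly over the steps with $l\omega\ge\varepsilon$. For large $j$, choose $n=n_j$ so that $\frac12\log\omega$ is within $1$ of the midpoint of $I_j$. For these steps and large $j$, we have $\log y(s)\in I_j$ whenever $e^{-j}\omega\le s\le\omega$. Hence $|\bar\theta_l-K_j|\le e^{-j}$.

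The terms with $l\omega<\varepsilon$ contribute at most $\varepsilon$ to $\xi_n$. Since $\varepsilon$ is arbitrary,
$$\xi_{n_j}-\int_0^te^{-K_js}\,ds\to0.$$
Again even and odd $j$ give different cluster points. $\square$

## 6. Concluding Remarks

When the resolvent parameters and the anchoring weights vanish proportionally, the algorithm of [14] approximates the resolvent of a generalized sum. Under the hypotheses of Theorem 3.1, this sum is exactly the variational one. In separable spaces, Theorem 3.3 shows that representability is the only general restriction on a variational composition, even when the split problem has a solution.

If the closure of the extended sum contains a maximal monotone operator $M$, both the algorithm and the product formula converge. For closed bifunctions this requires only that the domains meet. The limit $J_r^Mu$ of the algorithm is a regularized solution and need not solve (1.1). It tends to $P_{M^{-1}0}u$ as $r\to\infty$ if $M$ has a zero [2]. The regime $\lambda_n\to0$, $\lambda_n/\alpha_n\to\infty$ is not treated here.
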